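# Stiffness versus arithmetic cost in path-following methods for linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Cartis and Hauser showed that the central path of a linear program can be followed using any vector fields that contract, at a rate independent of the barrier parameter $\mu$, on balls of radius proportional to $\mu$. We ask whether such a field can be cheaper than Newton's, when it is evaluated from dense data in exact real arithmetic with comparisons and square roots. In dimension $d$, call a procedure *cheap* if it uses at most $\underline R(\lfloor d/3\rfloor)/6-2d^2$ multiplications, divisions and square roots, where $\underline R$ is the border rank of matrix multiplication. Rational procedures of bounded depth and polynomial size also count as cheap for large $d$.

On almost every problem whose optimal set is an edge with $d-1$ active constraints, a cheap field is as stiff as steepest descent: its Euclidean contraction factor is at least $1-O(\mu^2)$. If momentum or other auxiliary variables that vanish on the path are allowed, and any norm, then a cheap, differentiable and linearly stable method has convergence factor at least $1-O(\mu)$ on certain problems whose central path is a straight line. First-order methods attain both exponents. If the matrix multiplication exponent exceeds 2, it follows that Newton's field has optimal cost, up to a factor $d^{o(1)}$, for problems with $O(d)$ constraints.

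## 1 Introduction

Consider the linear program
$$\min_{x\in\mathbb R^d}\ c^\top x\quad\text{subject to}\quad Ax\ge b,\tag{P}$$
with $n$ constraints and central path $x(\mu)$. Cartis and Hauser [7] observed that the complexity analysis of a short-step method needs only linear convergence of its search directions $v_\mu$. Their main requirement is that, for some $\beta<1$ and $\rho>0$ independent of $\mu$,
$$\|x+v_\mu(x)-x(\mu)\|\le\beta\|x-x(\mu)\|\quad\text{whenever }\|x-x(\mu)\|<\rho\mu.\tag{1.1}$$
They call such families vector fields with linearly-scaled domains of attraction (LSDA). They verify (1.1) for Newton's field, and suggest that other fields could take its place. Since $\beta$ and $\rho$ may depend on the problem, one may hope that (1.1) can be met with much less work than a Newton step.

We show how little can be gained. A procedure is *cheap* if it costs less than a fixed fraction of a matrix multiplication, or if it is a rational expression of bounded depth and polynomial size (Definition 2.1).

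- On almost every problem whose optimal set is an edge with $d-1$ active constraints, a cheap field has contraction factor at least $1-O(\mu^2)$, on balls of any radius. Arbitrarily close to the path, the cosine of its angle with the Newton direction in the Hessian metric drops to $O(\mu)$ (Theorem 3.1). No smoothness is assumed.
- On almost every such problem, a cheap field is not LSDA for any path that approaches the analytic centre of the edge at rate $O(\mu)$ (Theorem 3.2).
- Suppose that a cheap method has auxiliary variables vanishing on the path, and is differentiable and linearly stable. Then there is a problem on which its convergence factor is at least $1-O(\mu)$ in every norm. Even on nondegenerate problems, its factor cannot be bounded away from 1 independently of the data (Theorem 4.2).

Steepest descent and the heavy ball method attain these two exponents. The theorems thus exclude more than fast convergence. A cheap field cannot even reach the Euclidean factor $1-\mu^{3/2}$, although no bounded number of such steps would solve the Newton equations to a fixed accuracy.

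Lower bounds in terms of a condition number are classical for methods that see the data only through an oracle [9, 11]. For stationary multistep methods they are known when the coefficient matrices have a restricted form [3, 15]. Our procedures can read every entry of the data and use it in any way. In such unrestricted models, Baur and Strassen [5] reduced matrix multiplication to the determinant. Bafna and Vyas [4] showed that approximate linear solving is hard under a conjecture on computing rank.

The closest work is that of Andrews [1], who proved that every nonzero polynomial vanishing on the singular matrices is about as hard as matrix multiplication. It builds on Andrews and Forbes [2]. From these papers we take the degeneration to leading principal minors and the extraction of the trace of a triple product. Section 2 extends their argument to arbitrarily nested square roots and makes it uniform in $\mu$. Sections 3 and 4 turn the resulting regularity into bounds on convergence rates.

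The cost bound applies to procedures using $O(d^2)$ operations only if matrix multiplication has superquadratic border rank. This is open; its exponent is known to satisfy $2\le\omega\le9/4$ [12]. The bounded-depth results need no such hypothesis. We do not cover sparse data, or methods that store a factorization or an inverse between steps, such as [8]. In particular, $A$ is not assumed to have been orthonormalized, as it is in [7, §4.2].

**Notations.** The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones and $e_i$ is a coordinate vector. We write $S,\Sigma,Y$ for the diagonal matrices of vectors $s,\sigma,y$. The rows of $A$ are $a_i^\top$, the slacks are $s(x)=Ax-b$, and
$$f_\mu(x)=c^\top x-\mu\sum_i\log s_i(x),\qquad \mathcal H_\mu=\nabla^2f_\mu(x(\mu)).$$
The Newton step for $f_\mu$ is $n_\mu(x)$. The *IPM conditions* say that (P) is strictly feasible and has a nonempty bounded optimal set. Under them, $x(\mu)$ tends to the analytic centre $x^c$ of that set, and $\mu/s_i(x(\mu))$ stays bounded as $\mu\to0$ [7, §3.1]. Implied constants may depend on the procedure and the problem, but not on $\mu$.

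## 2 Preliminary results on computation trees

A *procedure* is a finite algebraic computation tree. Each node introduces a real constant, applies one of $+,-,\times,/,\sqrt{\ }$ to earlier values, or branches on the sign of a value. By inserting tests, we assume that it returns zero instead of performing an undefined operation. Its *cost* is the largest number of multiplications, divisions and square roots on a branch. A vector field is computed by a procedure with inputs $(A,b,c,x,\mu)$, for fixed $n$ and $d\ge3$.

A procedure is *$\Delta$-shallow* if it has at most $d^\Delta$ inputs, takes no square roots, and each branch is a circuit of depth at most $\Delta$ with at most $d^\Delta$ wires. For this purpose, a sum or product of any number of terms is one operation.

A tensor of order three, over a field containing $\mathbb C$, has *border rank* at most $r$ if it satisfies all polynomial equations satisfied by complex tensors of rank at most $r$. Border rank does not increase under linear maps of the three factors, or under $\mathbb C$-algebra homomorphisms applied to the entries. Let $\underline R(k)$ be the border rank of $\operatorname{tr}(X_1X_2X_3)$ for $k\times k$ matrices. Then $\underline R(k)=k^{\omega+o(1)}$ [6, Chapter 15]. Throughout, $k=\lfloor d/3\rfloor$.

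**Definition 2.1** *A procedure is cheap if its cost is at most $\underline R(k)/6-2d^2$, or if it is $\Delta$-shallow and $d$ exceeds a threshold depending only on $\Delta$.*

The threshold comes from the following result of Andrews and Forbes [2, Theorem 1.1 and §6], which uses [10].

**Fact.** *Fix $\Delta$ and let $d$ be sufficiently large. Let $Q\neq0$ be a polynomial in the entries of a $d\times d$ or $(d+1)\times d$ matrix that vanishes whenever the rank is less than $d$. Then no division-free circuit over $\mathbb C(\epsilon)$, of depth $\Delta$ and with $d^\Delta$ wires, computes $Q+O(\epsilon)$.*

### 2.1 Formal runs

Let $M$ be a $d\times d$ or $(d+1)\times d$ matrix of variables, $\zeta$ a vector of further variables, and $\xi=(M,\zeta)$. Let $V$ be the irreducible complex variety $\{\xi:\operatorname{rank}M<d\}$. Let $\mathcal O$ be the ring of rational functions of $\xi$ whose denominators do not vanish identically on $V$.

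In the rest of Section 2, a procedure has inputs $(\xi,\mu,\eta)$. A multiplication is *charged* if both factors depend on $M$. A division is charged if the divisor does, and a square root if its argument does. We assume one of the following.

- **(A)** Each branch has at most $T$ charged operations, and $6T+3d<\underline R(k)$.
- **(B)** The procedure is $\Delta$-shallow, and $d$ is sufficiently large in terms of $\Delta$.

For an algebraically closed field $F\supseteq\mathbb C$, let $F\{\{t_1,\dots,t_r\}\}$ be the field $F\{\{t_1\}\}\cdots\{\{t_r\}\}$ of iterated Puiseux series. It is algebraically closed. Each nonzero element has a leading term $g\,t^\lambda$, where exponents $\lambda\in\mathbb Q^r$ are compared lexicographically starting from the *last* coordinate.

Let $\mathbb K$ be the algebraic closure of $\mathbb C(\xi)$. A *formal run* follows a path from the root of the tree and computes in $\mathbb K\{\{\mu,\eta\}\}$. It ignores the tests, chooses either value for each square root, and never divides by zero. There are finitely many formal runs.

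Differentiation $D$ with respect to the entries of $M$ extends uniquely to $\mathbb K$, and acts on series coefficientwise. For $f\ne0$ put $\Theta(f)=D^2(Df/f)$, the third derivative of $\log f$. Then $\Theta(fh)=\Theta(f)+\Theta(h)$. If $f$ has leading coefficient $g$, then $\Theta(f)=\Theta(g)+$ terms of positive order. Hence
$$\text{border rank of }\Theta(g)\ \le\ \text{border rank of }\Theta(f).\tag{2.1}$$

The first lemma is a variant of the derivative arguments in [5].

**Lemma 2.2** *Under (A), let $f$ be a product of integer powers of at most $d$ nonzero values of a formal run. Then $\Theta(f)$ has rank at most $6T+3d$.*

**Proof.** Each charged operation gives a relation $p=gh$ among its operands and its result, with $g=h$ for a square root. Form a list of vectors consisting of $Dg\pm Dh$ for each such operation, and $Df_j$ for each of the chosen values $f_j$. The list has at most $2T+d$ members.

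Write $(w\odot Q)_{ijl}=w_iQ_{jl}+w_jQ_{il}+w_lQ_{ij}$. Let $W_2$ be the span of the $\ell\otimes\ell$ with $\ell$ in the list. Let $W_3$ be the span of the $w\odot Q$ with $Q\in W_2$ and $w$ arbitrary. Every element of $W_3$ has the form $\sum_\ell w_\ell\odot(\ell\otimes\ell)$, and so has rank at most $3(2T+d)$.

Leibniz's rule gives
$$D^2p=gD^2h+hD^2g+Dg\otimes Dh+Dh\otimes Dg,$$
$$D^3p=gD^3h+hD^3g+Dg\odot D^2h+Dh\odot D^2g.$$
Solve these for the derivatives of the result of the operation. Uncharged operations are linear over the constants of $D$, or produce such constants. By induction, every value has its second derivative in $W_2$ and its third in $W_3$. Finally,
$$\Theta(f_j)=\frac{D^3f_j}{f_j}-\frac{Df_j\odot D^2f_j}{f_j^2}+\frac{2\,Df_j\odot(Df_j\otimes Df_j)}{3f_j^3}\in W_3,$$
so $\Theta(f)\in W_3$. $\square$

**Lemma 2.3** *Under (A) or (B), if $g$ is the leading coefficient of a nonzero value of a formal run, then $1/g$ is integral over $\mathcal O$.*

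**Proof.** Under (B), carry numerators and denominators separately. Each value is then a quotient of two polynomials, computed by division-free circuits of bounded depth and polynomial size. Substitute for $\eta$ a high power of $\mu$, and divide each polynomial by its lowest power of $\mu$. The circuits now compute the leading coefficients up to $O(\mu)$. After specializing $\zeta$, the Fact shows that neither leading coefficient vanishes identically on $V$. Thus $1/g\in\mathcal O$.

Now assume (A), and suppose the conclusion fails.

*Step 1: the leading coefficients form a tower.* Let $g_1,g_2,\dots$ be the leading coefficients of the nonzero values of the run, in order. Put $R_0=\mathbb C[\xi]$ and $R_j=R_{j-1}[g_j,g_j^{-1}]$. By induction, using the geometric and binomial series, all coefficients of the $j$-th value lie in $R_j$, and
$$g_j\in R_{j-1}\quad\text{or}\quad g_j^2=g_i\ \text{ for some }i<j.\tag{2.2}$$
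Let $j$ be the first index for which $1/g_j$ is not integral over $\mathcal O$. By (2.2), $g_j$ is integral. Since $\mathcal O$ is integrally closed, the monic minimal polynomial of $g_j$ over $\mathbb C(\xi)$ has coefficients in $\mathcal O$. Its constant coefficient is not a unit, so it vanishes on $V$.

*Step 2: exponents.* Let $G$ and $H$ be matrices of new variables, with $d$ columns $G_i$ and $H_i$. Let $F$ be the algebraic closure of $\mathbb C(G,H,\zeta)$. The substitution
$$M=\sum_{i=1}^dt_iG_iH_i^\top\tag{2.3}$$
embeds $\mathbb C(\xi)$ in $F\{\{t_1,\dots,t_d\}\}$. A nonzero polynomial vanishes on $V$ exactly when its leading exponent has $\lambda_d>0$. Therefore some root of the minimal polynomial of $g_j$ has $\lambda_d>0$. Extend (2.3) to an embedding of $\mathbb K$ that sends $g_j$ to this root, and identify $\mathbb K$ with its image. Let $\lambda^i$ be the leading exponent of $g_i$.

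*Step 3: for each $r\in\{0,\dots,d-1\}$, some $\lambda^i$ has $\lambda^i_{r+1}\neq0$.* Let $i$ be the first index with $(\lambda^i_{r+1},\dots,\lambda^i_d)\neq0$. It exists by Step 2.

Let $\mathbb E\subseteq F\{\{t_1,\dots,t_r\}\}$ be the algebraic closure of $\mathbb C(\zeta,\,t_l,G_l,H_l:l\le r)$. The entries of $G_l,H_l$ for $l>r$ are algebraically independent over $\mathbb E$. Let $\mathcal S$ be the ring of power series in $t_{r+1},\dots,t_d$ that

- have coefficients in $\mathbb E[G_l,H_l:l>r]$ and constant term in $\mathbb E$, and
- are invariant under permutations of the triples $(t_l,G_l,H_l)$, $l>r$.

This ring contains $R_0$. If an element of $\mathcal S$ has nonzero constant term, then its inverse and both its square roots lie in $\mathcal S$. By the choice of $i$, any $g_l\in\mathcal S$ with $l<i$ has nonzero constant term. Hence (2.2) gives, inductively, $g_1,\dots,g_i\in\mathcal S$.

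The exponents of $(t_{r+1},\dots,t_d)$ occurring in $g_i$ thus form a permutation-invariant set. Its least element satisfies $\lambda^i_{r+1}\ge\dots\ge\lambda^i_d\ge0$. Since this element is nonzero, $\lambda^i_{r+1}>0$.

Choose one such index for each $r$. A suitable product $g$ of integer powers of these at most $d$ coefficients has a leading exponent $\Lambda$ with no zero coordinate. By Lemma 2.2 and (2.1), $\Theta(g)$ has border rank at most $6T+3d$.

*Step 4: extracting a matrix product.* Let $X$ be a $d\times d$ matrix of new variables, with factorization $X=X_L\operatorname{diag}(\pi)X_U$ into unit triangular factors and pivots $\pi_i$. Put $\Gamma=\operatorname{diag}(t_i^{1/2})$. Working with series over the algebraic closure of $F(X)$, make the second substitution
$$M=G\Gamma X\Gamma H^\top=G(\Gamma X_L\Gamma^{-1})\operatorname{diag}(t_i\pi_i)(\Gamma^{-1}X_U\Gamma)H^\top.\tag{2.4}$$
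Both bracketed matrices equal $I$ plus terms of positive order. So a polynomial with leading term $\kappa t^\lambda$ under (2.3) has leading term $\kappa\pi^\lambda t^\lambda$ under (2.4).

The minimal polynomial of $g$ therefore has the same Newton polygon under both substitutions. Under (2.4), it has a root $\tilde g$ with leading term $\gamma t^\Lambda$. The lowest-order terms of its equation give a nontrivial polynomial equation for $\gamma/\pi^\Lambda$ over $F$. Hence $\gamma/\pi^\Lambda\in F$.

Write $\Theta_X$ for the analogue of $\Theta$ with derivatives in $X$. The map (2.4) is linear in $X$, and the chain rule persists in algebraic extensions. So $\Theta_X(\tilde g)$ is a linear restriction of the image of $\Theta(g)$ under $g\mapsto\tilde g$. As in (2.1), it follows that
$$\Theta_X(\gamma)=\sum_i\Lambda_i\Theta_X(\pi_i)$$
has border rank at most $6T+3d$. Evaluate this tensor at $X=I$, and restrict it to the matrices
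$$X=\begin{pmatrix}I&X_1&0\\0&I&X_2\\X_3&0&I\end{pmatrix}\oplus I_{d-3k}$$
with $k\times k$ blocks. Their pivots are 1, except for those of the Schur complement $I+X_3X_1X_2$. The cubic part of $\sum_i\Lambda_i\log\pi_i$ is therefore $\sum_{l=1}^k\Lambda_{2k+l}(X_3X_1X_2)_{ll}$. After scaling the rows of $X_3$, this is the matrix multiplication tensor. Thus $\underline R(k)\le6T+3d$, contrary to (A). $\square$

### 2.2 Regularity near singular matrices

The next theorem says that the procedure does not notice when $M$ passes through a typical singular matrix, however small $\mu$ is.

**Theorem 2.4** *Under (A) or (B), there is a polynomial $P$, not identically zero on $V$, with the following property. For each real $\xi^0$ with $P(\xi^0)\ne0$, there are a neighbourhood $U$ of $\xi^0$, positive integers $L,N$, and $\delta>0$ such that all inputs with*
$$\xi\in U,\qquad 0<\hat\mu:=\mu^{1/L}<\delta,\qquad0<\hat\eta:=(\eta/\mu^N)^{1/L}<\delta$$
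*follow the same branch. Each value on this branch is either identically zero or equal to*
$$\hat\mu^{\,i}\hat\eta^{\,j}\phi(\xi,\hat\mu,\hat\eta),\qquad i,j\in\mathbb Z,\tag{2.5}$$
*where $\phi$ is analytic on $U\times(-\delta,\delta)^2$ and $|\phi|$ lies between two positive constants.*

**Proof.** By Lemma 2.3, each of the finitely many leading coefficients $g$ satisfies an equation $1+o_1g+\dots+o_lg^l=0$ with coefficients in $\mathcal O$. Let $P$ be a common denominator of all these coefficients that does not vanish identically on $V$.

Follow the execution by induction, shrinking $U$ and $\delta$ as needed. Suppose the values so far have the stated form, and that the Taylor coefficients of each $\phi$ in $(\hat\mu,\hat\eta)$ are algebraic functions of $\xi$. Their signs are constant, so every test has a single outcome. Products, quotients and square roots have the stated form again, after doubling $L$ if necessary.

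A sum or difference has the form (2.5) with $\phi$ analytic, but possibly zero at $(\xi^0,0,0)$. If $\phi\not\equiv0$, write
$$\phi=\hat\eta^{\,j'}\big(\hat\mu^{\,i'}\psi(\xi,\hat\mu)+\hat\eta\chi(\xi,\hat\mu,\hat\eta)\big),\qquad\psi(\cdot,0)\not\equiv0.$$
Increasing $N$ by $i'$ replaces $\hat\eta$ by $\hat\mu^{i'}\hat\eta$, which preserves the form of the earlier values. We can then factor out a monomial so that $\phi(\xi,0,0)$ is the leading coefficient $g=\psi(\cdot,0)$.

Embed the field of algebraic germs at $\xi^0$ in $\mathbb K$. The execution so far becomes a formal run, so $g$ satisfies one of the equations above. Their coefficients are finite at $\xi^0$. Hence $g(\xi^0)\neq0$, which completes the induction. $\square$

## 3 The stiffness of cheap vector fields

Let $n\ge d+1$. Let $\mathcal E$ be the class of problems satisfying the IPM conditions whose optimal set is a segment, with exactly the first $d-1$ constraints active in its relative interior.

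Split $A$ into its first $d-1$ rows $B$ and its remaining rows $E$, and split $s=(s_B,s_E)$ accordingly. Let $q$ be a unit vector spanning $\ker B$, and put $\bar s=s_E(x^c)>0$. Strict complementarity and the definition of the analytic centre give
$$c=B^\top y,\quad y>0,\qquad E^\top\bar S^{-1}e=B^\top z\tag{3.1}$$
for unique $y$ and $z$.

We use $(B,a_d,\dots,a_{n-1},x^c,\bar s,y,z)$ as parameters; they determine $a_n$, $b$ and $c$. Conversely, any such parameters with $\bar s,y>0$, $\operatorname{rank}B=d-1$ and $a_d^\top q\ne0$ define a problem in $\mathcal E$. "Almost every" refers to Lebesgue measure on these parameters.

Since $\nabla f_\mu(x(\mu))=0$ and $B$ has independent rows,
$$s_B(x(\mu))/\mu\to Y^{-1}e,\qquad s_E(x(\mu))\to\bar s\qquad\text{as }\mu\to0.\tag{3.2}$$

### 3.1 The central path

Write $\langle g,h\rangle_x=g^\top\nabla^2f_\mu(x)h$, and let $\|\cdot\|_x$ be the associated norm.

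**Theorem 3.1** *Let $v_\mu$ be computed by a cheap procedure. For almost every problem in $\mathcal E$, there is $K$ such that, for all sufficiently small $\mu$, every neighbourhood of $x(\mu)$ contains points $x',x''\ne x(\mu)$ with*
$$\frac{\|v_\mu(x')\|}{\|x'-x(\mu)\|}\le K\mu^2\,\frac{\|v_\mu(x'')\|}{\|x''-x(\mu)\|},\tag{3.3}$$
$$|\langle v_\mu(x'),n_\mu(x')\rangle_{x'}|\le K\mu\,\|v_\mu(x')\|_{x'}\|n_\mu(x')\|_{x'}.\tag{3.4}$$
*In particular, if the inequality in (1.1) holds with factor $\beta$ on any ball centred at $x(\mu)$, then $\beta\ge1-2K\mu^2$.*

**Proof.** We first change the inputs of the procedure. Let $M$ consist of the rows of $B$ and two further rows $p^\top,\gamma^\top$. Let $\zeta=(a_d,\dots,a_{n-1},x,\sigma,s_E)$, with $s_E=(s_d,\dots,s_n)$. Compute
$$a_n=s_n\Big(p-\sum_{i=d}^{n-1}\frac{a_i}{s_i}\Big),\qquad b=Ax-(\mu\sigma,s_E),\qquad c=B^\top\Sigma^{-1}e+\mu p+\eta\gamma.\tag{3.5}$$
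Then run the given procedure to obtain $v$, and finally compute $Bv$ and $\gamma^\top v$.

No operation in (3.5) is charged, and the last stage takes $d^2$ multiplications. The added stages have bounded depth and polynomial size. So the new procedure satisfies (A) or (B), and Theorem 2.4 provides $P$.

Given a problem, a strictly feasible $x$, and $\mu,\eta>0$, the equations (3.5) reproduce the data if we take
$$\sigma=s_B(x)/\mu,\qquad s_E=s_E(x),\qquad p=E^\top S_E^{-1}e,\qquad\gamma=\nabla f_\mu(x)/\eta.$$
Fix a problem in $\mathcal E$. For $u\in\mathbb R^d$ and $\tau\in\mathbb R$, consider
$$x=x(\mu)+\eta(\mu u+\tau q/\mu).\tag{3.6}$$
Let $\eta\to0$ and then $\mu\to0$. At $x(\mu)$ we have $\mathcal H_\mu=\mu^{-1}B^\top\Sigma^{-2}B+\mu E^\top S_E^{-2}E$. So, by (3.1) and (3.2), $\xi$ tends to the point $\xi^\tau$ with
$$x=x^c,\quad\sigma=Y^{-1}e,\quad s_E=\bar s,\quad p=B^\top z,\quad\gamma=B^\top z'+\tau E^\top\bar S^{-2}Eq,$$
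where $z'=Y^2Bu$.

At $\tau=0$, the last two rows of $M$ are arbitrary combinations of the rows of $B$. As the problem and $z'$ vary, the points $\xi^0$ are therefore Zariski dense in $V$. For almost every problem we can choose $u$ with $Bu\ne0$ and $P(\xi^0)\ne0$. Take $U$ from Theorem 2.4, and fix $\tau\ne0$ so small that $\xi^\tau\in U$.

Let $x'$ be the point (3.6), and let $x''=x(\mu)+\eta\mu u$. For small $\mu$, and all $\eta$ that are small enough in terms of $\mu$, both points give inputs covered by Theorem 2.4. By (2.5), each computed value has the same order of magnitude at both. With $v'=v_\mu(x')$ and $v''=v_\mu(x'')$, this gives
$$\|v'\|\asymp\|v''\|,\qquad\|Bv'\|\asymp\|Bv''\|,\qquad|\nabla f_\mu(x')^\top v'|\asymp|\nabla f_\mu(x'')^\top v''|,\tag{3.7}$$
with constants independent of $\mu$ and $\eta$. The distances of $x'$ and $x''$ from $x(\mu)$ have orders $\eta/\mu$ and $\eta\mu$. This proves (3.3).

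For $\eta$ small enough, both local norms satisfy
$$\|h\|_x^2\asymp\|Bh\|^2/\mu+\mu\|h\|^2.$$
So (3.7) gives $\|v'\|_{x'}\asymp\|v''\|_{x''}$. For fixed $\mu$ we have $n_\mu(x)=x(\mu)-x+O(\|x-x(\mu)\|^2)$, and hence
$$\|n_\mu(x')\|_{x'}\asymp\eta\mu^{-1/2},\qquad\|n_\mu(x'')\|_{x''}\asymp\eta\mu^{1/2}.$$
Now $\langle v,n_\mu(x)\rangle_x=-\nabla f_\mu(x)^\top v$. Applying the Cauchy–Schwarz inequality at $x''$, and then (3.7), gives (3.4).

Finally, suppose the inequality in (1.1) holds on a ball with $\beta\le1$. Then $\|v''\|\le2\|x''-x(\mu)\|$. By (3.3), the step at $x'$ has length at most $2K\mu^2\|x'-x(\mu)\|$. Thus $\beta\ge1-2K\mu^2$. $\square$

### 3.2 Other choices of the path

The framework of [7] allows paths other than the central one. Changing the path does not help if its limit is kept.

**Theorem 3.2** *Let $v_\mu$ be computed by a cheap procedure. For almost every problem in $\mathcal E$, there are no $\beta<1$, $\rho>0$ and path $\hat x(\mu)=x^c+O(\mu)$ such that, for all small $\mu$, the open ball of radius $\rho\mu$ about $\hat x(\mu)$ is strictly feasible and (1.1) holds with $\hat x(\mu)$ in place of $x(\mu)$.*

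**Proof.** Use (3.5) again, with its last equation replaced by $c=\gamma$. Let $P$ be the resulting polynomial. Suppose $x=x^c+\mu w$ with $Bw>0$. As $\mu\to0$, the input $\xi$ tends to the point $\xi^0$ with
$$x=x^c,\quad\sigma=Bw,\quad s_E=\bar s,\quad p=B^\top z,\quad\gamma=B^\top y.$$
These points are again Zariski dense in $V$. So for almost every problem, $P(\xi^0)$ is a nonzero polynomial in $w$.

Suppose that $\beta$, $\rho$ and $\hat x$ exist. Pass to a sequence $\mu\to0$ along which $(\hat x(\mu)-x^c)/\mu\to w^*$. Feasibility of the balls gives $Bw^*>0$. Choose $\epsilon\in(0,\rho/2)$ with $\beta(\rho+2\epsilon)<\rho$. Choose $w$ with $\|w-w^*\|<\epsilon$, $Bw>0$ and $P(\xi^0)\ne0$. Put
$$x^\pm=x^c+\mu(w\pm\rho q/2).$$
Eventually both points lie within $(\rho/2+\epsilon)\mu$ of $\hat x(\mu)$, so $\|v_\mu(x^+)\|\le2\rho\mu$.

Both give inputs tending to the same $\xi^0$. By (2.5), the ratio of the two values of each nonzero component of $v_\mu$ tends to 1. Hence $v_\mu(x^+)-v_\mu(x^-)=o(\mu)$. Applying (1.1) at both points gives
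$$\rho\mu=\|x^+-x^-\|\le\beta(\rho+2\epsilon)\mu+o(\mu),$$
a contradiction. $\square$

## 4 Auxiliary variables and arbitrary norms

A method might converge quickly without contracting the Euclidean norm, or by using momentum. We now bound its convergence factor in a way that does not depend on a norm.

A *multistep procedure* has an additional input $m$, of any fixed dimension, and returns $\Phi=(v,m^+)$. Its iteration is $(x,m)\mapsto(x+v,m^+)$. For instance, $m$ may hold previous steps, previous gradients, or the deviation of dual variables from $\mu S^{-1}e$. We assume the following for all problems satisfying the IPM conditions and all $\mu>0$.

1. $\Phi$ vanishes at $(x,m)=(x(\mu),0)$, and is differentiable there with respect to $(x,m,c)$.
2. The Jacobian $J$ of the iteration at this point has spectral radius $\operatorname{spr}J\le1$.

Condition 2 is necessary for stability of the fixed point. Condition 1 excludes methods such as conjugate gradients, whose coefficients are discontinuous at the solution.

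We have $\partial x(\mu)/\partial c=-\mathcal H_\mu^{-1}$. Differentiating $\Phi(x(\mu),0,c)=0$ with respect to $c$ therefore gives $\Phi_x=\Phi_c\mathcal H_\mu$, where subscripts denote derivatives. Thus
$$J=\begin{pmatrix}I+v_c\mathcal H_\mu&v_m\\m^+_c\mathcal H_\mu&m^+_m\end{pmatrix}.\tag{4.1}$$
If $\mathcal H_\mu$ were singular, $J$ would have the eigenvalue 1. We shall make it singular by a complex perturbation of size $O(\mu)$. The following lemma, in the spirit of the theory of hyperbolic polynomials [16], then returns us to real data.

**Lemma 4.1** *Let $p(z,t)$ be monic of degree $\nu$ in $z$, with coefficients holomorphic near the disc $|t|\le r$. Let $\varrho(t)$ be the largest modulus of its roots. Suppose that $\varrho\le R$ on the disc, where $R\ge1$, and that $\varrho\le1$ at its real points. If $p(1,t^*)=0$ for some $t^*$ in the disc, then for all real $t_0$ with $|t_0|\le r/4$,*
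$$1-\varrho(t_0)\le3^\nu\,\frac{4R}{r}\,|t_0-t^*|.$$

**Proof.** The function $\log\varrho$ is subharmonic, by Vesentini's theorem applied to the companion matrix [14, §6.4]. On the upper half-disc, it is therefore at most
$$\frac{2\log R}{\pi}\arg\frac{r+t}{r-t},$$
and similarly on the lower half-disc. For $|t|\le r/2$, this gives
$$\varrho(t)\le R^{2|\operatorname{Im}t|/r}\le1+2R|\operatorname{Im}t|/r.$$

Put $\delta=1-\varrho(t_0)$, which we may assume positive, and put $\epsilon=\delta r/(4R)$. If $|t^*-t_0|\ge\epsilon$, we are done. On the disc $|t-t_0|<\epsilon$, all roots $z_j$ have modulus less than $1+\delta$. Hence
$$F(t)=\frac{p(1,t)}{p(1+2\delta,t)}=\prod_j\frac{1-z_j}{1+2\delta-z_j}$$
is holomorphic there and satisfies $|F|\le1$. Since $F(t^*)=0$, the Schwarz–Pick lemma gives $|F(t_0)|\le|t_0-t^*|/\epsilon$. At $t_0$ we have $|1-z_j|\ge\delta$, so each factor has modulus at least $1/3$. Thus $3^{-\nu}\le|t_0-t^*|/\epsilon$. $\square$

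Our examples have $n=d+2$. Let $B'$ be a $d\times(d-1)$ matrix of full column rank whose last column $\sigma$ is positive. Let $z\in\mathbb R^{d-1}$, and choose any $\ell\notin\operatorname{range}B'$. Put $B(t)=[\,B'z+t\ell,\ B'\,]$, and consider
$$\min\ e^\top\Sigma^{-1}B(t)x\quad\text{subject to}\quad B(t)x\ge0,\quad-1\le x_1\le1.\tag{P$_t$}$$
For $t\ne0$, this problem has the unique nondegenerate solution $x=0$. For $t=0$, its optimal set is the segment with endpoints $\pm(1,-z)$. Direct substitution shows that for every real $t$,
$$x(\mu)=\mu e_d,\qquad\mu\mathcal H_\mu=B(t)^\top\Sigma^{-2}B(t)+2\mu^2e_1e_1^\top.\tag{4.2}$$

**Theorem 4.2** *Let a cheap multistep procedure for $n=d+2$ satisfy conditions 1 and 2. For almost every $(B',z)$, there is $K$ such that on problem (P$_t$)*
$$\operatorname{spr}J\ge1-K(\mu+|t|)$$
*for all sufficiently small $\mu>0$ and $|t|$.*

**Proof.** Let $M$ be a square matrix of variables with last column $\sigma$, and let $\zeta=(\gamma,m')$. Run the procedure on the constraints of (P$_t$), with $M$ in place of $B(t)$, and with
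$$c=M^\top\Sigma^{-1}e+\eta\gamma,\qquad x=\mu e_d,\qquad m=\eta m'.$$
This adds at most $d^2$ charged divisions, so Theorem 2.4 applies. The matrices $B(0)$ are Zariski dense among singular matrices. For almost every $(B',z)$ we can therefore choose $\zeta^0$ with $P(B(0),\zeta^0)\ne0$.

Set $M=B(t)$, with $t$ real and small, and take $\zeta$ near $\zeta^0$. By condition 1, the output divided by $\eta$ tends to $\Phi_c\gamma+\Phi_mm'$ as $\eta\to0$. By (2.5), each component of this finite limit is either zero or of the form $\hat\mu^{\,i}\phi(\xi,\hat\mu,0)$.

Let $\zeta$ run through a basis contained in the neighbourhood of $\zeta^0$. It follows that every entry of $\Phi_c$ and $\Phi_m$ has the form
$$\hat\mu^{-i}\psi(t,\hat\mu),\qquad\psi\text{ holomorphic near }(0,0).$$
By (4.1) and (4.2), so do the entries of $J$ and the coefficients of its characteristic polynomial. We use these expressions to define $J$ for complex $t$. The identity (4.1) continues to hold.

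For real $t$, condition 2 keeps the coefficients of the characteristic polynomial bounded as $\hat\mu\downarrow0$. Their terms with negative powers of $\hat\mu$ thus vanish for real $t$, and hence identically. Consequently there are $r>0$ and $R\ge1$, independent of small $\mu$, such that the coefficients are holomorphic near $|t|\le r$ and $\operatorname{spr}J\le R$ there.

Since $\det B(t)=t\det[\ell,B']$, equation (4.2) gives
$$\det(\mu\mathcal H_\mu)=t^2\,\frac{\det[\ell,B']^2}{\det\Sigma^2}+2\mu^2\det(B'^\top\Sigma^{-2}B').$$
Both coefficients are positive. So $\mathcal H_\mu$ is singular at a purely imaginary $t^*$ with $|t^*|=O(\mu)$. If $q^*$ is a null vector, then (4.1) gives $J(q^*,0)=(q^*,0)$ at $t^*$. Lemma 4.1, applied to the characteristic polynomial of $J$, completes the proof. $\square$

Suppose that $\hat l$ iterations halve the distance to $(x(\mu),0)$ from every sufficiently close point, in some norm that may depend on $\mu$ and on the problem. Then $(\operatorname{spr}J)^{\hat l}\le1/2$. Theorem 4.2 therefore gives
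$$\hat l=\Omega\big(1/(\mu+|t|)\big).$$
On the single problem (P$_0$), the number of inner iterations must grow at least like $1/\mu$, whereas the short-step algorithm of [7] uses a fixed number. On the nondegenerate problems (P$_t$), no bound independent of the data is possible.

## 5 Vector fields that attain the bounds

Define the scaled gradient field and a heavy ball iteration [13] by
$$g_\mu(x)=-\frac{\nabla f_\mu(x)}{\operatorname{tr}\nabla^2f_\mu(x)},\qquad v=m^+=g_\mu(x)+\theta m,\qquad\theta=\frac1{1+\mu}.$$
Both cost $O(nd)$ and have bounded depth. For $n=O(d)$ and large $d$, they are cheap.

**Proposition 5.1** *For every problem satisfying the IPM conditions, there is $\kappa>0$ such that the following hold for small $\mu$. On a sufficiently small ball about $x(\mu)$, the field $g_\mu$ contracts with factor $1-\kappa\mu^2$, and the cosine of its angle with $n_\mu$ in the Hessian metric is at least $\kappa\mu$. The heavy ball iteration has $\operatorname{spr}J\le1-\kappa\mu$. It also satisfies conditions 1 and 2 for all $\mu>0$.*

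**Proof.** On the central path, the slacks lie between a positive multiple of $\mu$ and a constant. So the eigenvalues $\lambda$ of $\mathcal H_\mu/\operatorname{tr}\mathcal H_\mu$ lie in $[\kappa'\mu^2,1]$ for some $\kappa'>0$. The Jacobian of $x+g_\mu(x)$ at $x(\mu)$ is symmetric with eigenvalues $1-\lambda$, which gives the contraction. The cosine is at least the inverse square root of the condition number of the Hessian.

For the heavy ball iteration, condition 1 is clear. The eigenvalues of $J$ are the roots of $z^2-(1+\theta-\lambda)z+\theta$. Nonreal roots have modulus $\sqrt\theta$. Real roots $z_1,z_2$ are positive, and the numbers $1-z_1$, $1-z_2$ have product $\lambda$ and sum $1-\theta+\lambda$. So each of these numbers is at least $\lambda/(1-\theta+\lambda)$. This is positive for every $\mu$, and is $\Omega(\mu)$ for small $\mu$. $\square$

The powers of $\mu$ in Theorems 3.1 and 4.2 are thus exact. We can also identify the cost of the LSDA property.

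**Corollary 5.2** *Let $d+1\le n=O(d)$. Let $T^*(d)$ be the least cost of a procedure whose field satisfies (1.1) for small $\mu$ on every problem satisfying the IPM conditions, with $\beta$ and $\rho$ allowed to depend on the problem. Then*
$$\tfrac16\underline R(\lfloor d/3\rfloor)-2d^2<T^*(d)\le d^{\omega+o(1)}.$$
*If $\omega>2$, then $T^*(d)=d^{\omega+o(1)}$. Whatever the value of $\omega$, no procedure that is $\Delta$-shallow for a fixed $\Delta$ has this property for large $d$.*

**Proof.** The lower bounds follow from Theorem 3.1. By [7, Theorem 4.1], Newton's field satisfies (1.1) in orthonormal coordinates, with $\beta$ as small as we wish when $\rho$ is decreased. It therefore does so in our coordinates as well. Forming and inverting the positive definite Hessian costs $d^{\omega+o(1)}$ [6, Chapter 16]. $\square$

## 6 Conclusions

For dense problems in exact real arithmetic, weakening quadratic convergence to the LSDA condition does not allow a field to be evaluated substantially faster than a matrix product. Cheap fields are as stiff as steepest descent on almost every problem in $\mathcal E$. Among cheap, differentiable and linearly stable methods with auxiliary variables vanishing on the path, none improves on the worst-case order $1-\Theta(\mu)$ of the heavy ball method.

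The constants in our rate bounds depend on the procedure and the problem, and we have not estimated them. Sparse data, stored factorizations, and paths converging to other points of the optimal face remain outside these results.

## References

[1] R. Andrews. On matrix multiplication and polynomial identity testing. arXiv:2208.01078, 2022.

[2] R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. arXiv:2112.00792, 2022.

[3] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.*, 17, 2016.

[4] M. Bafna and N. Vyas. Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210, 2021.

[5] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22:317–330, 1983.

[6] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

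[7] C. Cartis and R. A. Hauser. A new perspective on the complexity of interior point methods for linear programming. Technical report, 2007.

[8] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM*, 68(1), 2021.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] N. Limaye, S. Srinivasan, and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. In *Proc. FOCS*, 2021.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[13] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

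[15] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

[16] S. Wakabayashi. Remarks on hyperbolic polynomials. *Tsukuba J. Math.*, 10:17–28, 1986.
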